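# Stratified Minimization for Kernel Learning in the Huber ε-Contamination Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rathnashyam and Gittens [RG] bound the error of subquantile minimization for kernel regression by $O(\sigma\sqrt{\epsilon/\lambda_{\min}})$, assuming Gaussian features. We obtain the optimal dependence on $\epsilon$ with no assumption on the design. In Huber's model, given clean unlabeled inputs, a polynomial-time algorithm has $L^1$ error $O(\epsilon)$ for every bounded kernel and every input distribution. Its output is minimax optimal up to a constant in every norm simultaneously. Without unlabeled data, and against an adversary who replaces samples, a second algorithm has $L^1$ error $O((\epsilon+n^{-1/2})\sqrt{d_*})$, where $d_*$ is an effective dimension. Its contamination term is $o(\sqrt\epsilon)$ for every bounded kernel and design. For Gaussian features we obtain $O(\sigma\epsilon\sqrt{\log(1/\epsilon)})$ against the same adversary. All results cover regression, binary classification and multi-class classification.

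## 1 Introduction

Efficient robust regression is well understood when the covariates are Gaussian or have certifiably bounded moments [DKS19, PJL20, BP21, DKPP23]. Kernel features need not be of either kind. The features of a bounded kernel are never nondegenerate Gaussians, and a function in its RKHS may be concentrated on a small set. For general designs, minimizing a Lipschitz loss gives error $O(\sqrt\epsilon)$, while tournaments over exponentially large nets give $O(\epsilon)$ in total variation [CGR16]. We ask how much of this gap can be closed in polynomial time.

**Definition 1** (Contamination Models)**.** Let $0<\epsilon\le1/2$ and let $\mathcal P$ be the law of a clean pair $(x,y)$. In *Huber's model* the samples are i.i.d. from $\hat{\mathcal P}=(1-\epsilon)\mathcal P+\epsilon\mathcal Q$, where $\mathcal Q$ is an arbitrary law on inputs and labels. In the *strong model* an adversary sees $n$ clean samples $(x_i,y_i)$ and replaces at most $\epsilon n$ of them, producing $(\tilde x_i,\tilde y_i)$.

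Both models appear in [RG]. Write $P$ for the law of a clean input, $\|\cdot\|_p$ for the $L^p(P)$ norm and $f^*$ for the target. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma=\mathbb E[\phi(x)\otimes\phi(x)]$.

**Theorem 2** (Informal)**.** *For kernel regression, binary classification and multi-class classification, the following errors are attained in polynomial time.*

*Huber's model, any bounded kernel and design, with $\tilde O(\epsilon^{-8})$ samples and as many clean unlabeled inputs:*
$$\|\hat f-f^*\|_1=O(\epsilon).$$
*For each kernel, design and norm, this $\hat f$ is minimax optimal up to a constant.*

*Strong model, any bounded kernel and design with $\lambda_j=O(j^{-a})$, $a>1$:*
$$\|\hat f-f^*\|_1=O\big(\epsilon^{a/(a+1)}+n^{-a/(2a+2)}\big).$$

*Strong model, Gaussian features with unknown trace-class $\Sigma$, and $n\ge\mathrm{poly}(1/\epsilon)$:*
$$\|\hat f-f^*\|_2=O\big(\sigma\epsilon\sqrt{\log(1/\epsilon)}\big).$$

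### 1.1 Related Work

*Subquantile minimization* [RG]. The formal regression bound (Theorem 14 there) has leading term of order $\sigma\sqrt{\epsilon/\lambda_{\min}}$. It assumes Gaussian features and a well-conditioned feature matrix. Trimming is also analyzed for finite-dimensional generalized linear models in [ADKS22].

*Gaussian linear regression* [DKS19, DKPP23]. These algorithms reach $O(\sigma\epsilon\log(1/\epsilon))$ in the strong model, and $O(\sigma\epsilon)$ in Huber's model with identity covariance. Their sample sizes grow with the dimension.

*Label contamination* [Chi19, CKMY21]. Chen, Koehler, Moitra and Yau obtain nearly linear error in polynomial time for arbitrary designs, when labels are corrupted at random positions. Chinot obtains linear error for label outliers under a local Bernstein condition. In both works the inputs are clean.

*Minimax theory* [CGR16, CGR18, BC20, LN26]. These works treat general classes without polynomial-time guarantees. Our lower bound is the modulus of continuity argument of [CGR18].

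*Filtering against a reference sample* [GSSV24, KSTV25, KSTV26]. These works use clean unlabeled data to learn Boolean concepts under shift or contamination. We take from [GSSV24] the idea of comparing second moments with a reference sample. Grouping inputs by apparent density ratio, through splits and merges, is the idea behind the multicalibrated partitions of [GRSW22]. Our potential is a discrete form of the variational divergence of [NWJ10].

*Uncertainty weighting* [HZZG22, YYGZ23]. Our second algorithm uses regularized Lewis weights [CP15], which are close to the bounded-influence weights of [Kra80]. Similar weights handle corrupted rewards in bandits and reinforcement learning. Here the adversary also chooses inputs after seeing the noise, so the weights depend on the noise.

### 1.2 Contributions

1. We give a polynomial-time estimator that is optimal up to a constant in Huber's model for every bounded kernel, design and norm, given unlabeled inputs (Theorem 6 and Corollary 7). We know of no earlier efficient $O(\epsilon)$ bound that allows both arbitrary designs and arbitrary outlier inputs, even with $P$ known.
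2. In the strong model we improve on $\sqrt\epsilon$ for every bounded kernel and design (Theorem 8). The new ingredient is a noise bound that is uniform over all weights the adversary can induce.
3. For the Gaussian design of [RG], we replace $\sqrt\epsilon$ by $\epsilon\sqrt{\log(1/\epsilon)}$ (Theorem 9). This part is a reduction to the covariance estimator of [DKK+16].

## 2 Stratified Minimization

Let $k$ be a kernel on $\mathcal X$ with feature map $\phi$ into a separable RKHS $\mathcal H$. Functions take values in a Euclidean space $(V,|\cdot|)$ of dimension $q$, and
$$f^*\in\mathcal K=\{f\in\mathcal H\otimes V:\|f\|_{\mathcal H}\le R\}.$$

- In regression, $V=\mathbb R$ and $y=f^*(x)+\sigma\xi$, with independent $\xi\sim\mathcal N(0,1)$.
- In classification with $L\ge2$ classes, $V=\{a\in\mathbb R^L:\sum_la_l=0\}$ and $y\sim\mathrm{softmax}(f^*(x))$. We then set $\sigma=1$.

The learner knows $\epsilon,R,\sigma$ and a failure probability $\delta\le1/2$. Unless stated otherwise, constants $C$ depend only on $L$. We write $\mu(g)=\int g\,d\mu$. Outside the Gaussian design we assume $k(x,x)\le1$ on $\mathcal X$.

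We use the loss $\ell(a,y)=\Psi(a)-\langle a,s(y)\rangle$, with the following choices.

| Task | $s(y)$ | $\Psi(a)$ | Curvature $\kappa$ |
|---|---|---|---|
| Regression, $b=\sigma+R$ | $\tanh(y/b)$ | $b\,\mathbb E\log\cosh((a+\sigma\xi)/b)$ | $1/(4b)$ |
| Classification | projection of $e_y$ onto $V$ | $\log\sum_le^{a_l}$ | $e^{-2R}/L$ |

Put $B=R+1/\kappa$.

In Huber's model, let $\nu$ be the input marginal of $\epsilon\mathcal Q$. If $\nu\le tP$, minimizing $\ell$ has error $O(t)$. This suggests sorting inputs by the ratio $d\nu/dP$ and fitting each stratum separately. The ratio itself cannot be estimated in general. However, the argument only needs $\nu(h^2)\le tP(h^2)$ for $h\in\mathcal H$, which is an eigenvalue condition.

A *stratification* is a list of functions $\pi_0,\dots,\pi_J:\mathcal X\to[0,1]$ that sum to one. Set
$$J=\lceil\log_2(1/\epsilon)\rceil,\qquad t_j=2^j\epsilon,\qquad\alpha=\epsilon^3,\qquad m=\lceil C\alpha^{-2}\log(1/(\epsilon\delta))\rceil.$$

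> Each round of step 2, and each of steps 3 and 4, uses a fresh batch of $m$ labeled samples and $m$ clean inputs. Let $\hat P_m$ and $P_m$ be their empirical input laws, and let $\nu_m=\hat P_m-(1-\epsilon)P_m$.
>
> 1. Start from $\pi_0\equiv1$.
> 2. For at most $\lceil J/\epsilon^2\rceil$ rounds, form
> $$\hat A_j=(\nu_m-t_jP_m)(\pi_j\,\phi\otimes\phi)\quad(j<J),\qquad\hat\beta_j=(t_{j-1}P_m-\nu_m)(\pi_j)\quad(j\ge1).$$
>    - *Promote.* If some $\hat A_j$ has a unit eigenvector $u$ with eigenvalue above $2\alpha$, move the function $\pi_ju^2$ from $\pi_j$ to $\pi_{j+1}$.
>    - *Demote.* Otherwise, if some $\hat\beta_j>2\alpha$, move all of $\pi_j$ to $\pi_{j-1}$.
>    - Otherwise leave the loop.
> 3. For each $j$, let $f_j\in\mathcal K$ minimize the labeled average of $\pi_j(x)\ell(f(x),y)$, to accuracy $R\alpha$.
> 4. Return $\hat f\in\mathcal K$ minimizing $P_m(\sum_j\pi_j|f-f_j|)$, to accuracy $R\alpha$.

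*Figure 1: Stratified Minimization*

In the strong model the adversary can change selected labels without disturbing the input law. There we limit the influence of every input instead. Let $\eta=(\epsilon^2+1/n)^{1/2}$ and $d_0=\log(8/\delta)$. For $d>0$, put $\lambda=4\eta^2d$ and
$$w_M(x)=\Big(1+\frac{\|\phi(x)\|_{M^{-1}}^2}{d}\Big)^{1/2},\qquad\Gamma(M)=\lambda I+\frac1n\sum_{i=1}^n\frac{\phi(\tilde x_i)\otimes\phi(\tilde x_i)}{w_M(\tilde x_i)}.$$

> 1. For $d=d_0,2d_0,4d_0,\dots$, obtain $M$ by applying $\Gamma$ to $\lambda I$ a total of $\lceil\log_2\log_2(2+1/\lambda)\rceil$ times. Set $N=\Gamma(M)$ and $w=w_M$. Accept the first $d$ with $\log\det(N/\lambda)\le d$.
> 2. Return any $\hat f\in\mathcal K$ such that, for some set $S$ of at least $(1-\epsilon)n$ indices,
> $$\frac1n\sum_{i\in S}\frac{\langle\nabla\ell(\hat f(\tilde x_i),\tilde y_i),\hat f(\tilde x_i)-f(\tilde x_i)\rangle}{w(\tilde x_i)}\le\frac\lambda\kappa\qquad\text{for all }f\in\mathcal K.\tag{1}$$

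*Figure 2: Weighted Minimization for the strong model*

Condition (1) covers stationary points of the weighted subquantile objective, with $S$ the retained set. It also covers the minimizer of the untrimmed convex objective.

## 3 Theory

### 3.1 On the Loss and the Reweightings

**Lemma 3** (Loss)**.** *The loss is convex, $|\nabla\ell|\le2$, and $\nabla^2\Psi(a)\succeq\kappa I$ for $|a|\le R$. For a clean pair, $\zeta=s(y)-\nabla\Psi(f^*(x))$ satisfies $\mathbb E[\zeta\mid x]=0$ and $\mathbb E[e^{\langle\zeta,v\rangle}\mid x]\le e^{|v|^2/2}$.*

**Lemma 4** (Strata)**.** *With probability at least $1-\delta/2$, step 2 of Figure 1 ends with*
$$\nu(\pi_j|h|^2)\le t_jP(\pi_j|h|^2)+3\alpha\|h\|_{\mathcal H}^2\qquad(j<J,\ h\in\mathcal H\otimes V),\tag{2}$$
$$\sum_{j=0}^Jt_jP(\pi_j)\le6\epsilon.\tag{3}$$

Promotion enforces (2) and demotion enforces (3). Roughly, stratum $j$ is then fitted with error $t_j$, and (3) sums these errors without a logarithmic loss.

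**Lemma 5** (Weights)**.** *In Figure 2, write $\|h\|_N^2=\lambda\|h\|_{\mathcal H}^2+\frac1n\sum_i|h(\tilde x_i)|^2/w(\tilde x_i)$. For every $d$ tried, every $x$ and every $h$,*
$$\frac{|h(x)|}{w(x)}\le\sqrt d\,\|h\|_N,\qquad\frac{\|\phi(x)\|_{M^{-1}}^2}{w(x)}\le\frac1{2\epsilon}.\tag{4}$$
*For the accepted $d$,*
$$\frac1n\sum_i\frac{\|\phi(\tilde x_i)\|_{M^{-1}}^2}{w(\tilde x_i)}\le2d,\qquad\frac1n\sum_iw(\tilde x_i)\le3.\tag{5}$$

Appendix B proves the three lemmas.

### 3.2 Arbitrary Designs

**Theorem 6** (Linear Error in Huber's Model)**.** *Let $k(x,x)\le1$ and let $P$ be arbitrary. Figure 1 uses at most $C\epsilon^{-8}\log^2(1/(\epsilon\delta))$ samples from $\hat{\mathcal P}$ and as many inputs from $P$. With probability at least $1-\delta$, it returns $\hat f\in\mathcal K$ with*
$$\|\hat f-f^*\|_1\le CB\epsilon.$$

Because $\hat f$ lies in $\mathcal K$, this bound transfers to every other norm. For a seminorm $\|\cdot\|_\star$, define
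$$\omega_\star(\epsilon)=\sup\{\|h\|_\star:h\in\mathcal K,\ \|h\|_1\le\sigma\epsilon\}.$$

**Corollary 7** (Optimality in Every Norm)**.** *On the event of Theorem 6,*
$$\|\hat f-f^*\|_\star\le C(B/\sigma)\,\omega_\star(\epsilon)$$
*for all seminorms simultaneously. Conversely, fix any $r<\omega_\star(\epsilon)/2$, any sample size, and any estimator, which may know $P$. For some $f^*\in\mathcal K$ and some $\mathcal Q$, its error in $\|\cdot\|_\star$ is at least $r$ with probability at least $1/2$.*

Both are proved in Appendix C. The gap between the two bounds does not depend on the kernel, the design, the norm or $\epsilon$. An $O(\epsilon)$ bound in $L^2$ cannot hold for all designs. For $k(x,x')=1_A(x)1_A(x')$ with $P(A)=\epsilon$ and $R=\sigma$, the $L^2$ modulus is $\sigma\sqrt\epsilon$.

For the strong model, let $\gamma(\lambda)=\sum_j\log(1+\lambda_j/\lambda)$. Let $d_*$ be the least $d\ge d_0$ with $\gamma(\eta^2d)\le d$. The algorithm does not need to know $d_*$.

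**Theorem 8** (Strong Model)**.** *Let $k(x,x)\le1$, and let $P$ and $n$ be arbitrary. With probability at least $1-\delta$, every output of Figure 2 satisfies*
$$\|\hat f-f^*\|_1\le CB\,(\epsilon+n^{-1/2})\sqrt{d_*}.$$

The proof is in Appendix D. Since $\mathrm{Tr}\,\Sigma\le1$, we have $\lambda\gamma(\lambda)\to0$ as $\lambda\to0$. The bound is therefore $o(\sqrt\eta)$ for each fixed kernel, design and $\delta$.

If $\lambda_j=O(j^{-a})$ with $a>1$, then $\gamma(\lambda)=O(\lambda^{-1/a})$, which gives the second rate of Theorem 2. In particular, $\sqrt n$ corruptions leave the usual clean rate $n^{-a/(2a+2)}$ unchanged. If $\lambda_j\le Ce^{-cj^\theta}$ for some $c,\theta>0$, the bound is $\eta\cdot\mathrm{polylog}(1/\eta)$.

### 3.3 Gaussian Design

**Theorem 9.** *Let $\phi(x)\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is unknown and $\mathrm{Tr}\,\Sigma\le1$. Let $\epsilon$ be below an absolute constant and let $n\ge\mathrm{poly}(1/\epsilon,R/\sigma,L)$. The following are attained in polynomial time with probability at least $4/5$.*

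*(a) In the strong model, $\|\hat f-f^*\|_2\le C'\sigma\epsilon\sqrt{\log(1/\epsilon)}$. The constant $C'$ is absolute in regression, and depends on $L$ and $R\sqrt{\lambda_1}$ in classification.*

*(b) In Huber's model with $n$ clean unlabeled inputs, $\|\hat f-f^*\|_2\le C''\epsilon$, where $C''$ depends on $R,\sigma,L$.*

The proof is in Appendix E.

### 3.4 Kernelized Regression

Let $\Pi_r$ project onto the top $r$ eigenvectors of $\Sigma$. Then $\|\Pi_rh\|_{\mathcal H}\le\|h\|_2/\sqrt{\lambda_r}$, so Theorem 9(a) gives, for every $r$ with $\lambda_r>0$,
$$\|\Pi_r(\hat f-f^*)\|_{\mathcal H}\le C\sigma\epsilon\sqrt{\log(1/\epsilon)/\lambda_r}.$$
In finite dimension this replaces the term $\sigma\sqrt{\epsilon/\lambda_{\min}}$ of [RG]. In infinite dimension some projection is necessary, since $\lambda_j\to0$ makes the modulus of $\|\cdot\|_{\mathcal H}$ equal to $R$.

### 3.5 Kernelized Binary and Multi-Class Classification

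Binary logistic regression is the case $L=2$. The softmax map is 1-Lipschitz, so predicting the largest coordinate of $\hat f$ has excess misclassification risk at most $2\|\hat f-f^*\|_1$. Theorem 6 thus comes within $O(\epsilon)$ of the Bayes risk for every design.

The classification bounds stated in [RG] tend to zero as $n\to\infty$ with $\epsilon$ fixed. The lower bound in Corollary 7 shows that this is impossible under arbitrary contamination, so we compare with the minimax rate instead.

### 3.6 Optimization

Every operator in Figures 1 and 2 is a multiple of the identity plus a weighted sum of terms $\phi(x_i)\otimes\phi(x_i)$. Eigenvectors, inverses and determinants can therefore be computed from Gram matrices. To evaluate $\pi_j(x)$, one replays the recorded moves. Taking $S=[n]$ in (1), every fitting problem is convex and can be restricted to the span of the sample features. Both algorithms use polynomially many kernel evaluations and arithmetic operations.

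## 4 Discussion

**Theory.** In Huber's model with clean unlabeled inputs, polynomial time and polynomially many samples suffice for the optimal error, whatever the bounded kernel, design or norm. No tail condition or lower bound on the eigenvalues is needed.

**General Assumptions.** Theorem 6 needs unlabeled inputs, which [RG] does not use, and it does not cover an adversary who deletes samples. Theorems 8 and 9(a) have neither restriction. In regression the constant $B$ is of order $\sigma+R$, so Theorem 6 does not subsume [CKMY21] when $\sigma\ll R$. In classification $B$ is exponential in $R$.

**Future Work.** We do not claim that the sample size $\epsilon^{-8}$ or the contamination term of Theorem 8 is optimal. We leave open whether error $\epsilon^{1-o(1)}$ is attainable in polynomial time for all designs in the strong model.

## A Probability Theory

The first two lemmas are standard.

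**Lemma 10** (Uniform Deviations)**.** *Let $z_i=(x_i,y_i)$, $i\le m$, be i.i.d. Let $\psi(a,z)$ be 2-Lipschitz in $a\in V$ with $\psi(0,z)=0$, and put*
$$\Delta=\sup_{\|f\|_{\mathcal H}\le2R}\Big|\frac1m\sum_i\psi(f(x_i),z_i)-\mathbb E\psi(f(x),z)\Big|.$$
*Then $\mathbb E\Delta\le CR\sqrt{\mathbb Ek(x,x)/m}$. If $k(x,x)\le1$, then $\Delta\le CR\sqrt{\log(2/\delta)/m}$ with probability at least $1-\delta$. With the same probability, an average of $m$ i.i.d. Hilbert space vectors of norm at most one is within $C\sqrt{\log(2/\delta)/m}$ of its mean.*

**Proof.** Symmetrization and vector contraction [Mau16] bound $\mathbb E\Delta$ by
$$\frac{CR}m\,\mathbb E\Big\|\sum_i\phi(x_i)\otimes r_i\Big\|,$$
where the $r_i\in\{\pm1\}^q$ are independent and uniform. The second moment of this norm is $mq\,\mathbb Ek(x,x)$. A Hilbert space average has expected deviation at most $m^{-1/2}$. Both tail bounds follow from McDiarmid's inequality. ∎

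**Lemma 11** (Empirical Determinant)**.** *Let $\Sigma_n=\frac1n\sum_i\phi(x_i)\otimes\phi(x_i)$ for clean inputs, and let $\gamma_n(\lambda)=\log\det(I+\Sigma_n/\lambda)$. Then $\mathbb P\{\gamma_n(\lambda)>\gamma(\lambda)+t\}\le e^{-t}$.*

**Proof.** Expanding in principal minors of the Gram matrix gives
$$e^{\gamma_n(\lambda)}=\sum_{T\subseteq[n]}(n\lambda)^{-|T|}\det\big(k(x_i,x_j)\big)_{i,j\in T}.$$
By Cauchy–Binet, a minor of order $r$ has mean $r!\,e_r(\lambda_1,\lambda_2,\dots)$, where $e_r$ is the elementary symmetric function. Since $\binom nr r!\le n^r$, we get $\mathbb Ee^{\gamma_n(\lambda)}\le e^{\gamma(\lambda)}$. Now apply Markov's inequality. ∎

The next lemma writes $1/w_M$ as a Gaussian average. The PAC-Bayesian method [Cat07] then applies to the weights and the function together.

**Lemma 12** (Noise Bound for All Weights)**.** *Fix $d,\lambda>0$ and the clean inputs. With probability at least $1-e^{-d}$ over the clean labels, the following holds for all $g\in\mathcal H\otimes V$ and all $M\succeq\lambda I$ with $M-\lambda I$ of finite rank:*
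$$\sum_i\frac{\langle\zeta_i,g(x_i)\rangle-\frac12|g(x_i)|^2}{w_M(x_i)}\le\frac{n\lambda}2\|g\|_{\mathcal H}^2+\frac q{2n}\sum_i\frac{\|\phi(x_i)\|_{M^{-1}}^2}{w_M(x_i)}+\frac{q+1}2\log\det\frac M\lambda+d.$$

**Proof.** For $a\in\mathbb R^n$ and $z\in V^n$, let
$$F(a,z)=\sum_ie^{-a_i^2/2}\big(\langle\zeta_i,z_i\rangle-\tfrac12|z_i|^2\big).$$
Lemma 3 and $e^{-a_i^2}\le e^{-a_i^2/2}$ give $\mathbb E_\zeta e^{F(a,z)}\le1$.

Given $(M,g)$, take a finite-dimensional subspace of $\mathcal H$ containing the $\phi(x_i)$, the coordinates of $g$, and the range of $M-\lambda I$. On it draw independently
$$u\sim\mathcal N(0,M^{-1}/d),\qquad v\sim\mathcal N(g,\,M^{-1}\otimes I_V/n).$$
Let $\varrho_{M,g}$ be the law of $(a_i,z_i)_i=(u(x_i),v(x_i))_i$. The law $\varrho_0=\varrho_{\lambda I,0}$ depends on the clean inputs but not on the chosen subspace.

By Markov's inequality, $\varrho_0(e^F)\le e^d$ with probability at least $1-e^{-d}$. On this event the Donsker–Varadhan inequality gives $\varrho(F)\le\mathrm{KL}(\varrho\|\varrho_0)+d$ for all $\varrho$ at once. By data processing, the formula for the divergence between Gaussians, and $\lambda M^{-1}\preceq I$,
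$$\mathrm{KL}(\varrho_{M,g}\|\varrho_0)\le\frac{q+1}2\log\det\frac M\lambda+\frac{n\lambda}2\|g\|_{\mathcal H}^2.$$
Under $\varrho_{M,g}$, the vectors $a$ and $z$ are independent, and
$$\mathbb Ee^{-a_i^2/2}=\frac1{w_M(x_i)},\qquad\mathbb Ez_i=g(x_i),\qquad\mathbb E|z_i|^2=|g(x_i)|^2+\frac qn\|\phi(x_i)\|_{M^{-1}}^2.$$
Substituting these into $\varrho_{M,g}(F)$ proves the claim. ∎

## B Proofs for Structural Results

### B.1 Proof of Lemma 3

In both tasks $\Psi$ is convex, $|s(y)|\le1$, and $\nabla\Psi(a)$ is the mean of $s(y)$ under the parameter $a$. Hence $|\nabla\ell|\le2$ and $\zeta$ is centered. Hoeffding's lemma gives the exponential bound.

In regression, $\Psi''(a)=b^{-1}\mathbb E\,\mathrm{sech}^2((a+\sigma\xi)/b)$. For $|a|\le R$ this is at least $b^{-1}\mathrm{sech}^2(1)\,\mathbb P\{|\xi|\le1\}\ge1/(4b)$.

In classification, let $p=\mathrm{softmax}(a)$ and $v\in V$. Since $\sum_lv_l=0$,
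$$v^\top\nabla^2\Psi(a)v=\sum_lp_l(v_l-\langle p,v\rangle)^2\ge(\min_lp_l)|v|^2\ge e^{-2|a|}|v|^2/L.\qquad∎$$

### B.2 Proof of Lemma 4

Let $A_j$ and $\beta_j$ be the population versions of $\hat A_j$ and $\hat\beta_j$. Each batch is independent of the current stratification, and $\|\pi_j\,\phi\otimes\phi\|_{\rm HS}\le1$. By Lemma 10 and a union bound over rounds and strata, with probability at least $1-\delta/2$ we always have
$$\|\hat A_j-A_j\|_{\rm op}\le\alpha,\qquad|\hat\beta_j-\beta_j|\le\alpha.$$
A unit vector $u\in\mathcal H$ has $u(x)^2\le1$, so both moves preserve stratifications. Consider the potential
$$\Phi(\pi)=\sum_{j=0}^J\big[j\,\nu(\pi_j)-t_jP(\pi_j)\big].$$
It starts at $-\epsilon$ and never exceeds $J\epsilon-\epsilon$. Since $t_{j+1}-t_j=t_j$, a promotion raises it by
$$\nu(\pi_ju^2)-t_jP(\pi_ju^2)=\langle u,A_ju\rangle>\alpha.$$
A demotion raises it by $t_{j-1}P(\pi_j)-\nu(\pi_j)=\beta_j>\alpha$. Thus fewer than $J\epsilon/\alpha=J/\epsilon^2$ moves occur, and the loop ends because neither move applies.

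At that point $A_j\preceq3\alpha I$ for $j<J$. Summing over the coordinates of $h$ gives (2). Also $\beta_j\le3\alpha$ for $j\ge1$, so $t_jP(\pi_j)\le2\nu(\pi_j)+6\alpha$. Using $J\epsilon^2\le1/2$,
$$\sum_jt_jP(\pi_j)\le\epsilon+2\epsilon+6J\epsilon^3\le6\epsilon.\qquad∎$$

### B.3 Proof of Lemma 5

We use the contraction argument of [CP15]. The map $\Gamma$ is monotone. For $c\ge1$ we have $w_{cM}\ge w_M/\sqrt c$, so $\Gamma(cM)\preceq\sqrt c\,\Gamma(M)$. Also $\lambda I\preceq\Gamma(\lambda I)\preceq(1+1/\lambda)\lambda I$. By induction the iterates satisfy
$$M_r\preceq M_{r+1}\preceq(1+1/\lambda)^{2^{-r}}M_r.$$
Hence $\lambda I\preceq M\preceq N\preceq2M$.

Now $|h(x)|\le\|h\|_N\|\phi(x)\|_{M^{-1}}$ and $\|\phi(x)\|_{M^{-1}}\le\min(\sqrt d\,w(x),\lambda^{-1/2})$. Since $\sqrt{d/\lambda}=1/(2\eta)\le1/(2\epsilon)$, this gives (4).

The first sum in (5) equals
$$\mathrm{Tr}\big(M^{-1}(N-\lambda I)\big)\le2\,\mathrm{Tr}(I-\lambda N^{-1})\le2\log\det(N/\lambda)\le2d.$$
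The second bound follows from the identity $w=1/w+\|\phi\|_{M^{-1}}^2/(dw)$. ∎

## C Proofs for Huber's Model

### C.1 Proof of Theorem 6

There are at most $\lceil J/\epsilon^2\rceil+2$ batches, which gives the sample size. Work on the event of Lemma 4. Center each objective in steps 3 and 4 by subtracting its value at $f=0$. By Lemma 10, except with a further probability $\delta/2$, each is uniformly within $R\alpha$ of its expectation. Every computed minimizer is then $3R\alpha$-optimal for its population objective.

*Error within a stratum.* Put $h_j=f_j-f^*$, $a_j=P(\pi_j|h_j|^2)$ and $\nu_j=\nu(\pi_j)$. By Lemma 3, the clean conditional excess loss of $f_j$ at $x$ is at least $\kappa|h_j(x)|^2/2$. On an outlier, the excess loss is at least $-2|h_j(x)|$. Since $1-\epsilon\ge1/2$,
$$\frac\kappa4a_j\le2\nu(\pi_j|h_j|)+3R\alpha.$$
Let $j<J$. Cauchy–Schwarz, (2) and $\|h_j\|_{\mathcal H}\le2R$ give
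$$2\nu(\pi_j|h_j|)\le2\sqrt{\nu_jt_j\Big(a_j+\frac{12R^2\alpha}{t_j}\Big)}\le\frac\kappa8\Big(a_j+\frac{12R^2\alpha}{t_j}\Big)+\frac{8\nu_jt_j}\kappa.$$
Since $t_j<1$, rearranging gives
$$a_j/t_j\le CB^2(\nu_j+\alpha/t_j^2).$$

*Summing over strata.* We have $\sum_j\nu_j=\epsilon$ and $\sum_j\alpha/t_j^2\le4\epsilon/3$. Applying Cauchy–Schwarz twice and then (3),
$$\sum_{j<J}P(\pi_j|h_j|)\le\sum_{j<J}\sqrt{P(\pi_j)a_j}\le\Big(\sum_jt_jP(\pi_j)\Big)^{1/2}\Big(\sum_{j<J}\frac{a_j}{t_j}\Big)^{1/2}\le CB\epsilon.$$
For the last stratum, $t_J\ge1$ and (3) give $P(\pi_J|h_J|)\le12R\epsilon$.

*Merging.* Let $D(f)=P(\sum_j\pi_j|f-f_j|)$. We have shown that $D(f^*)\le CB\epsilon$, and step 4 gives $D(\hat f)\le D(f^*)+3R\alpha$. Since $\sum_j\pi_j=1$, the triangle inequality yields
$$\|\hat f-f^*\|_1\le D(\hat f)+D(f^*)\le CB\epsilon.\qquad∎$$

### C.2 Proof of Corollary 7

The function $(\hat f-f^*)/\max(2,CB/\sigma)$ is feasible in the definition of $\omega_\star(\epsilon)$, and $B\ge\sigma$. This proves the upper bound.

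For the lower bound, take a feasible $h$ with $\|h\|_\star\ge2r$. Let $\mathcal P_h$ and $\mathcal P_0$ be the clean laws with targets $h$ and $0$. Their conditional Kullback–Leibler divergence at $x$ is at most $|h(x)|^2/(2\sigma^2)$. Pinsker's inequality at each $x$ gives
$$\mathrm{TV}(\mathcal P_h,\mathcal P_0)\le\|h\|_1/(2\sigma)\le\epsilon/2.$$
The measure $(1-\epsilon/2)\max(\mathcal P_h,\mathcal P_0)$ therefore has mass at most one. Any probability measure dominating it is a Huber contamination of both laws, and the unlabeled inputs have law $P$ in both cases. Every output is at distance at least $r$ from one of the two targets, so for one target this happens with probability at least $1/2$. ∎

The common law uses only an $\epsilon/2$ fraction of outliers. Hence the obstruction also holds in the strong model as $n\to\infty$.

## D Proof for the Strong Model

We prove Theorem 8.

*The accepted dimension.* For any $d$ tried, write $N=\lambda I+A+A'$, where $A'$ collects the replaced samples. Then $A\preceq\Sigma_n$, and (4) gives $\mathrm{Tr}(N^{-1}A')\le\mathrm{Tr}(M^{-1}A')\le1/2$. Therefore
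$$\frac{\det(I+A/\lambda)}{\det(N/\lambda)}=\det(I-N^{-1/2}A'N^{-1/2})\ge\frac12,$$
so $\log\det(N/\lambda)\le\gamma_n(\lambda)+\log2$. By Lemma 11, $\gamma_n(\eta^2d_*)\le2d_*$ with probability at least $1-\delta/8$. On this event every $d\ge3d_*$ passes the test, and the accepted $d$ is at most $6d_*$.

*The noise.* Lemma 12 holds for all $d=2^jd_0$ except with probability $\sum_je^{-2^jd_0}\le\delta/4$. Take the accepted $d$, and put
$$h=\hat f-f^*,\qquad E=\frac1n\sum_i\frac{|h(x_i)|^2}{w(x_i)}.$$
By (4) and (5), $\frac1n\sum_i\|\phi(x_i)\|_{M^{-1}}^2/w(x_i)\le2d+1/2$. Also $\log\det(M/\lambda)\le d$ and $d/n\le\lambda/4$. Lemma 12 with $g=\kappa h$ now gives
$$\frac1n\sum_i\frac{\langle\zeta_i,h(x_i)\rangle}{w(x_i)}\le\frac\kappa2E+2\kappa\lambda R^2+\frac{C\lambda}\kappa.\tag{6}$$

*Stationarity.* Take $f=f^*$ in (1). Turning its sum into the sum over all $n$ clean samples adds or removes at most $3\epsilon n$ terms. By (4), each is at most $2\sqrt d\|h\|_N$ in absolute value, and $\epsilon\sqrt d\le\sqrt\lambda/2$. For a clean sample, Lemma 3 gives
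$$\langle\nabla\ell(\hat f(x_i),y_i),h(x_i)\rangle\ge\kappa|h(x_i)|^2-\langle\zeta_i,h(x_i)\rangle.$$
Combining these facts with (6),
$$E\le CB^2\lambda+6\kappa^{-1}\sqrt\lambda\,\|h\|_N.$$
By (4) again, the replaced samples contribute at most $2R\epsilon\sqrt d\|h\|_N$ to $\|h\|_N^2$. Hence
$$\|h\|_N^2\le4R^2\lambda+E+R\sqrt\lambda\,\|h\|_N\le CB^2\lambda+CB\sqrt\lambda\,\|h\|_N,$$
and so $\|h\|_N\le CB\sqrt\lambda$.

*The population error.* Cauchy–Schwarz and (5) give $\frac1n\sum_i|h(\tilde x_i)|\le\sqrt3\|h\|_N$. Passing to the clean inputs costs at most $2R\epsilon$. By Lemma 10, passing to $P$ costs at most $CR\sqrt{d_0/n}$, except with probability $\delta/2$. Thus $\|h\|_1\le CB\sqrt\lambda$, where $\lambda\le24\eta^2d_*$. ∎

## E Proofs for the Gaussian Design

Here $h(x)$ is a centered Gaussian vector for each $h$. Thus $\|h\|_4^4\le3\|h\|_2^4$, and Hölder's inequality gives $\|h\|_1\ge\|h\|_2/\sqrt3$.

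### E.1 Proof of Theorem 9(a)

Rescale so that $\sigma=1$. Put $\rho=\epsilon\log(1/\epsilon)$ and $\lambda=\epsilon^3/(1+R)^2$.

**Fact 13** ([DKK+16])**.** *Let $z_1,\dots,z_n\sim\mathcal N(0,\Lambda)$ be independent in $\mathbb R^D$, with $\epsilon$ small and $n\ge\mathrm{poly}(D/\epsilon)$.*

*(i) If $\Lambda\succ0$, a polynomial-time algorithm given any $\epsilon$-corruption of the sample returns $\hat\Lambda$ with $(1-C\rho)\Lambda\preceq\hat\Lambda\preceq(1+C\rho)\Lambda$, with probability at least $9/10$.*

*(ii) With probability at least $0.99$, the matrix $\Lambda_n=\frac1n\sum_iz_iz_i^\top$ lies between $(1-\epsilon)\Lambda$ and $(1+\epsilon)\Lambda$, and $\frac1n\sum_i\tau_iz_iz_i^\top\preceq C\rho\Lambda$ for all $\tau\in[0,1]^n$ with $\sum_i\tau_i\le4\epsilon n$.*

*Algorithm.* Let $D=\lceil C\lambda^{-4}\rceil$, let $(e_l)$ be an eigenbasis of $\Sigma$, and let the $g_l\in\mathbb R^D$ be independent standard Gaussians. Define the sketch
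$$z(x)=D^{-1/2}\sum_lg_l\langle\phi(x),e_l\rangle.$$
Its values at the observed inputs can be sampled from their Gram matrix. Given $(g_l)$, the clean $z(x_i)$ are i.i.d. $\mathcal N(0,\Lambda)$, where $\Lambda=D^{-1}\sum_l\lambda_lg_lg_l^\top$.

Add independent $\mathcal N(0,\lambda I)$ noise to copies of the $z(\tilde x_i)$, and apply Fact 13(i) to obtain an estimate $\hat\Lambda$ of $\Lambda+\lambda I$. By semidefinite programming, find $v\in[0,1]^n$ that vanishes wherever $k(\tilde x_i,\tilde x_i)>1/\epsilon$ and satisfies
$$\sum_iv_i\ge(1-3\epsilon)n,\qquad\frac1n\sum_iv_iz(\tilde x_i)z(\tilde x_i)^\top\preceq(1+C_1\rho)\hat\Lambda.$$
Return a minimizer over $\mathcal K$ of $\frac1n\sum_iv_i\ell(f(\tilde x_i),\tilde y_i)$, to accuracy $\epsilon^2$. In regression, use $\ell(a,y)=|y-a|$ here.

Besides Fact 13(i), the analysis uses fewer than ten events, each of probability at least $0.99$ for polynomially large $n$.

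*Control in the sketch.* By the Markov and Chebyshev inequalities, at most $2\epsilon n$ clean inputs have $k(x,x)>1/\epsilon$. The indicator of the other unreplaced samples is therefore feasible when $C_1$ is a large enough constant.

Let $O$ be the set of replaced indices and put $\tau_i=1-v_i1\{i\notin O\}$. Then $\sum_i\tau_i\le4\epsilon n$. The $v$-weighted sample is obtained from the clean sample by adding the outliers with weights $v_i$ and removing clean points with weights $\tau_i$. Record both changes in the measure
$$\mu=\frac1n\sum_{i\in O}v_i\delta_{\tilde x_i}+\frac1n\sum_i\tau_i\delta_{x_i},$$
whose mass is at most $5\epsilon$. By Fact 13,
$$\mu(zz^\top)=\frac1n\sum_iv_iz(\tilde x_i)z(\tilde x_i)^\top-\Lambda_n+\frac2n\sum_i\tau_iz(x_i)z(x_i)^\top\preceq C_2\rho\Lambda_n+2\lambda I.\tag{7}$$

*Transfer to $\mathcal H$.* Consider the clean inputs together with the outlier inputs that have $k(x,x)\le1/\epsilon$. Let $K$ be their Gram matrix divided by $n$, and let $K'$ be the corresponding matrix for the sketch. Markov's inequality gives $\mathrm{Tr}K\le101$. Given the data, $\mathbb E\|K'-K\|_F^2\le2(\mathrm{Tr}K)^2/D$, so we may assume $\|K'-K\|_{\rm op}\le CD^{-1/2}$.

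The nonzero eigenvalues of $\mu(\phi\otimes\phi)-C_2\rho\Sigma_n$ are those of $K^{1/2}WK^{1/2}$, for a diagonal matrix $W$ with entries in $[-1,1]$. Those of $\mu(zz^\top)-C_2\rho\Lambda_n$ are those of $K'^{1/2}WK'^{1/2}$, with the same $W$. Since
$$\|K'^{1/2}-K^{1/2}\|_{\rm op}\le\|K'-K\|_{\rm op}^{1/2},$$
the two matrices differ by at most $CD^{-1/4}\le\lambda$, uniformly in $W$. So (7) implies
$$\mu(\phi\otimes\phi)\preceq C_2\rho\Sigma_n+3\lambda I.$$
Also $\mathbb E\|\Sigma_n-\Sigma\|_{\rm HS}^2\le3/n$, so we may assume $\|\Sigma_n-\Sigma\|_{\rm op}\le\lambda$. For $h=\hat f-f^*$ we obtain $\mu(|h|^2)\le C\rho(\|h\|_2^2+\epsilon^2)$. Cauchy–Schwarz then gives
$$\mu(|h|)\le C\epsilon\sqrt{\log(1/\epsilon)}\,(\|h\|_2+\epsilon).\tag{8}$$

*Conclusion.* The loss is 2-Lipschitz, so the clean empirical excess loss of $\hat f$ is at most $2\mu(|h|)+\epsilon^2$. By Lemma 10 and Markov's inequality, its population excess loss satisfies $\mathcal E\le2\mu(|h|)+2\epsilon^2$.

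In regression,
$$\mathcal E=\sqrt{2/\pi}\Big(\sqrt{1+\|h\|_2^2}-1\Big)\ge c\min(\|h\|_2^2,\|h\|_2).$$

In classification, the Paley–Zygmund inequality gives $P\{|h|\ge\|h\|_2/2\}\ge3/16$. Each of $|\hat f|$ and $|f^*|$ exceeds $8R\sqrt{\lambda_1}$ with probability at most $1/64$. The Hessian bound in Appendix B.1 therefore gives
$$\mathcal E\ge cL^{-1}e^{-16R\sqrt{\lambda_1}}\|h\|_2^2.$$

In each case, comparing with (8) proves the claim for small $\epsilon$. ∎

### E.2 Proof of Theorem 9(b)

Keep only the labeled and unlabeled points whose input lies in $A=\{x:k(x,x)\le100\}$. Since $P(A)\ge0.99$, these follow Huber's model with design $P(\cdot\mid A)$ and contamination at most $2\epsilon$. Apply Theorem 6 with kernel $k/100$ and radius $10R$. For $h=\hat f-f^*$ it gives $P(|h|1_A)=O(\epsilon)$, with a constant depending on $R,\sigma,L$. Finally,
$$P(|h|1_A)\ge\|h\|_1-P(A^c)^{1/2}\|h\|_2\ge\big(1/\sqrt3-1/10\big)\|h\|_2.\qquad∎$$
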